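# A SHORT PROOF OF THE LIMIT THEORY FOR SPOT VOLATILITY FROM OPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the rate of convergence and the feasible Central Limit Theorem for Todorov's estimator of spot volatility from noisy short-dated options. The log-price is an Itô semimartingale with jumps of finite variation, its volatility is an Itô semimartingale, and local moment conditions hold. The observation errors are conditionally independent and proportional to the option prices. The bias is obtained from one application of Itô's formula. The discretization, truncation and observation errors are all controlled through the unimodality of the option price divided by its strike. Two regularity conditions are missing from the original statements, one on the drift of the volatility and one on the error variance near the money. We supply them and show by examples that the statements are false without them.

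*AMS 2000 subject classifications:* Primary 60F05, 60E10; secondary 60J60, 60J75.

*Keywords and phrases:* characteristic function, Itô semimartingale, options, spot volatility, stable convergence.

## 1. Introduction

Options that are about to expire reveal the current volatility of the underlying asset, but their prices also reflect the risk of jumps. Todorov [11] separates the two with a portfolio of options that replicates the conditional characteristic function of the return at a high frequency. The main result of [11] is the limit theory for this estimator as the maturity $T$ and the mesh of the strike grid shrink. It consists of a rate of convergence (Theorem 1 there) and a feasible Central Limit Theorem (CLT) with a data-driven frequency (Theorem 3 there).

The original argument couples the price with two auxiliary processes, built from a Poisson representation of the jumps. It compares their characteristic functions term by term. It also relies on a list of inequalities for the associated option prices, most of them imported from [9]. The aim of this paper is to show that two elementary observations can replace these constructions.

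The first concerns the bias. We multiply the characteristic function by the inverse of its Gaussian approximation and apply Itô's formula. The leading correction is purely imaginary by symmetry, so it affects the modulus only to second order.

The second concerns the options. The out-of-the-money price divided by the strike increases up to the spot price and decreases after it. On the scale $\sqrt T$, this curve has bounded height and bounded area. Hence it has bounded variation and lies below $C/(1+|w|)$ at standardized moneyness $w$. The first fact controls the Riemann sums. The second controls the observation errors, including at an estimated frequency. No bound on the slope of the option price is needed.

We work under the assumptions of [11], which include finite variation jumps, local moment bounds and conditionally independent errors, together with two conditions that are not listed there.

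- Condition B1 bounds the drift of the volatility in mean. The proof in [11] uses a stronger bound without assuming it.
- Condition B2 requires the error variance to be continuous at the money, or the strike grid to be locally regular. It is used only for studentization.

Neither can be dropped (Section 5.6). In other respects our assumptions are weaker, and the CLT holds for a wider range of strike grids. We also give short proofs of the consistency of the preliminary estimator and of the minimax lower bound of [11]. Statements and numbers quoted from [11] refer to its manuscript version.

Several ingredients come from earlier work. The spanning formula is that of [1]. The integrating factor is a standard device, used for example in [7] for a first-order bound. The cancellation by symmetry appears in [11], and the imaginary leverage term is explicit in the finer expansions of [2, 3, 12], which impose more structure on the coefficients. Comparing option prices through a Lipschitz payoff is in the spirit of [8] and of Lemma 2 in [11]. Treating the estimated frequency by tightness, and bounding the risk from below by perturbing the volatility, both follow [11]. Bias corrections are studied in [13], and continuity of the error scale at the money is assumed in [4]. Our contribution is the reduction of the rate and the CLT to the three short lemmas of Section 5.1.

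Section 2 introduces the model. Section 3 states the assumptions and the limit theorems, and Section 4 the lower bound. The proofs are in Section 5.

## 2. Options and the Characteristic Function

The price $X=e^x$ is defined on $(\Omega^{(0)},\mathcal F^{(0)},(\mathcal F_s)_{s\ge0},\mathbb P^{(0)})$. Interest and dividends are zero, so $X$ is a martingale under the risk-neutral measure $\mathbb Q$, which is locally equivalent to $\mathbb P^{(0)}$. Under $\mathbb Q$,

$$dx_s=a_s\,ds+\sigma_s\,dW_s+\int_{\mathbb R}z\,\widetilde\mu(ds,dz),\tag{2.1}$$

where $W$ is a Brownian motion and $\widetilde\mu$ is the jump measure of $x$ minus its compensator $\nu_s(z)\,ds\,dz$. The time $t$ is fixed, and we wish to estimate $V_t=\sigma_t^2$.

The out-of-the-money option with log-strike $k$ and time to maturity $T$ has price

$$\kappa_T(k)=\begin{cases}\mathbb E^{\mathbb Q}_t(e^k-e^{x_{t+T}})^+,&k\le x_t,\\ \mathbb E^{\mathbb Q}_t(e^{x_{t+T}}-e^k)^+,&k>x_t.\end{cases}$$

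These prices span the conditional characteristic function (see Lemma 2):

$$f(u):=\mathbb E^{\mathbb Q}_te^{iu(x_{t+T}-x_t)}=1-(u^2+iu)\int_{\mathbb R}e^{iu(k-x_t)-k}\kappa_T(k)\,dk.\tag{2.2}$$

For $u$ of order $T^{-1/2}$, the left side is close to $e^{-Tu^2V_t/2}$.

## 3. Volatility Estimation from Noisy Options

### 3.1. The Observations

We observe $\widehat\kappa_j=\kappa_T(k_j)+\epsilon_j$ at log-strikes $k_1<\dots<k_N$. Put

$$\Delta_j=k_{j+1}-k_j,\qquad \ell_T=(x_t-k_1)\wedge(k_N-x_t).$$

Sums over $j$ run from $1$ to $N-1$ unless stated otherwise.

The errors are defined on an extension $(\Omega^{(0)}\times\Omega^{(1)},\mathcal F,\mathbb P)$. Here $\Omega^{(1)}$ is a product space, which in [11] has one coordinate for each log-strike. Given $\mathcal F^{(0)}$, the coordinates are independent, and for each $T$ the errors $\epsilon_1,\dots,\epsilon_N$ are functions of distinct coordinates.

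### 3.2. Assumptions

Write $\|\cdot\|_p$ for the $L^p$ norm under $\mathbb Q(\cdot\,|\mathcal F_t)$. The bounds in A2, A3 and B1 are required for $s\in[t,\bar t]$, where $\bar t>t$ and $C_t<\infty$ are $\mathcal F_t$-measurable.

**A1.** *We have $V_t>0$ and, under $\mathbb Q$,*
$$d\sigma_s=b_s\,ds+\eta_s\,dW_s+\widetilde\eta_s\,d\widetilde W_s+\int_{\mathbb R}\delta^\sigma(s,z)\,\mu^\sigma(ds,dz).$$
*Here $\widetilde W$ is a Brownian motion independent of $W$, and $\mu^\sigma$ is a Poisson measure with compensator $ds\,dz$ that may depend on the jumps of $x$. The processes $b,\eta,\widetilde\eta$ are càdlàg and adapted, and $\delta^\sigma$ is predictable.*

**A2.** *For some $r\in[0,1]$,*
$$\|a_s\|_2+\|\sigma_s\|_4+\|e^{|x_s|}\|_4+\Big\|\int\big[(e^{2|z|}-1)\vee|z|^r\big]\nu_s(z)dz\Big\|_2+\Big\|\int|\delta^\sigma(s,z)|dz\Big\|_1\le C_t.$$

**A3.** *Each of*
$$a_s-a_t,\quad \sigma_s-\sigma_t,\quad \eta_s-\eta_t,\quad \widetilde\eta_s-\widetilde\eta_t,\quad \int(|z|\vee z^2)|\nu_s(z)-\nu_t(z)|dz$$
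*has $\|\cdot\|_2$-norm at most $C_t\sqrt{s-t}$.*

**A4.** *The grid is $\mathcal F_t$-measurable. With probability tending to one, $c_0\overline\Delta\le\Delta_j\le\overline\Delta$ for all $j$, where $c_0>0$ and $\overline\Delta$ are deterministic. For some $\alpha>1/2$ and $\beta,\gamma\ge0$,*
$$\overline\Delta\asymp T^\alpha,\qquad e^{k_N}\asymp T^{-\beta},\qquad e^{k_1}\asymp T^\gamma,\qquad \liminf_{T\downarrow0}\ell_T>0.$$

**A5.** *Given $\mathcal F^{(0)}$, the error $\epsilon_j$ has mean zero, variance $\varsigma(k_j)^2\kappa_T(k_j)^2$ and fourth moment at most $C_t\kappa_T(k_j)^4$. The function $\varsigma$ is $\mathcal F_t$-measurable, with $0<\inf\varsigma\le\sup\varsigma<\infty$.*

Assumptions A1–A3 are implied by their namesakes in [11]. Assumptions A4 and A5 restate the conditions used there. We have made two conventions explicit: the errors are mutually independent given $\mathcal F^{(0)}$, and the strike range surrounds the spot price. The latter is automatic when $\beta,\gamma>0$.

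The two additional conditions are as follows.

**B1.** $\big\|\int_t^sb_y\,dy\big\|_1\le C_t(s-t)^{1-r/2}$.

**B2.** *Almost surely, either $\varsigma$ is continuous at $x_t$, or $\max_j|\Delta_{j+1}/\Delta_j-1|\to0$.*

Condition B1 holds whenever $\|b_s\|_1\le C_t$. For $r=1$ it follows from A1–A3. The estimate for $\sigma_s-\overline\sigma_s$ asserted just before (7.15) in [11] is equivalent to B1 with $r=0$, which is its strongest form.

### 3.3. The Estimator and its Rate

For $u>0$, the estimator of [11] is

$$\widehat f(u)=1-(u^2+iu)\sum_je^{iu(k_j-x_t)-k_j}\widehat\kappa_j\Delta_j,\qquad \widehat V(u)=-\frac{2}{Tu^2}\ln\big(|\widehat f(u)|\vee T\big).$$

**Theorem 1.** *Assume A1–A5 and B1. Let $u_T>0$ be $\mathcal F_t$-measurable, with $\limsup Tu_T^2<\infty$ almost surely. Then*

$$\widehat V(u_T)-V_t=O_p\Big(u_T^{r-2}\vee\frac{\sqrt{\overline\Delta}}{T^{1/4}}\vee u_T^{-1}e^{-2\ell_T}\Big).\tag{3.1}$$

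The last term is governed by the nearer end of the strike range, as in (7.27) of [11]. The maximum $|k_1|\vee k_N$ in (3.16) of that paper is a misprint for the minimum.

### 3.4. The Preliminary Estimator

For $\lambda\ge0$, let $F_\lambda(k)=k^2e^{-\lambda k^2}$ and

$$\widehat{TV}(\lambda)=\frac1T\sum_j(F_\lambda''-F_\lambda')(k_j-x_t)\,e^{-k_j}\widehat\kappa_j\Delta_j.$$

Given a deterministic sequence $\overline\lambda_T$, set

$$\widehat{QV}=\widehat{TV}(0),\qquad \widehat\lambda=\frac{\overline\lambda_T}{T(\widehat{QV}\vee T)}.$$

**Theorem 2.** *Assume A1–A5 with $\beta,\gamma>0$, and let $\overline\lambda_T\to0$ and $\overline\lambda_T/T\to\infty$. Then*

$$\widehat{QV}\xrightarrow{\mathbb P}V_t+\int z^2\nu_t(z)dz,\qquad \widehat{TV}(\widehat\lambda)\xrightarrow{\mathbb P}V_t.$$

### 3.5. The Feasible CLT

Fix $\overline u>0$ and put $\widehat u=\overline u\,\big(T\,\widehat{TV}(\widehat\lambda)\big)^{-1/2}$. Define the residuals

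$$\widehat\epsilon_j=\widehat\kappa_j-\tfrac12(\widehat\kappa_{j-1}+\widehat\kappa_{j+1}).$$

At $j=1$, and at the index $j^*$ of the log-strike nearest to $x_t$, [11] uses other linear combinations of the $\widehat\kappa_i$ with $|i-j|\le2$. Their coefficients are bounded under A4, and any such choice is allowed here. In complex notation, the variance estimator (3.27) of [11] is

$$\widehat{Avar}=\frac{8}{3T^2}\sum_j\bigg(\Re\,\frac{(1+i/\widehat u)\,e^{i\widehat u(k_j-x_t)}}{\widehat f(\widehat u)}\bigg)^2e^{-2k_j}\widehat\epsilon_j^{\,2}\Delta_j^2.$$

**Theorem 3.** *Assume the conditions of Theorem 2, B1, B2 and*

$$\alpha<\Big(\frac52-r\Big)\wedge\Big(\frac32+4(\beta\wedge\gamma)\Big).\tag{3.2}$$

*Then*

$$\frac{\widehat V(\widehat u)-V_t}{\sqrt{\widehat{Avar}}}\xrightarrow{\mathcal L-s}N(0,1),\tag{3.3}$$

*where the convergence is stable and the limit is independent of $\mathcal F$. If an $\mathcal F^{(0)}$-measurable sequence $Z'_T$ converges stably to a standard normal variable independent of $\mathcal F^{(0)}$, then the two convergences hold jointly, with independent limits.*

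Condition (3.28) of [11] has $1/2$ where (3.2) has $3/2$, so it is more restrictive. The last assertion gives the joint convergence in Theorem 4 of [11] for any return-based statistic that satisfies its own stable CLT. We do not revisit those CLTs.

## 4. A Lower Bound for the Minimax Risk

For $R>1$, let $\mathcal G(R)$ be the class of risk-neutral Lévy models with

$$1/R\le|\sigma|\le R,\qquad \int\big[(e^{3|z|}-1)\vee1\big]\nu(z)dz\le R.$$

Take $X_t=1$ and a deterministic grid satisfying A4. Suppose that $\widehat\kappa_j=\kappa_T(k_j)+(\kappa_T(k_j)\vee T)\varepsilon_j$, with independent standard normal $\varepsilon_j$.

**Theorem 4.** *In this setting there is $c>0$ such that, for all small $T$,*

$$\inf_{\widehat\sigma}\sup_{\mathcal G(R)}\mathbb E|\widehat\sigma-\sigma|^2\ge\frac{c\,\overline\Delta}{\sqrt T\,|\ln T|^{5/2}}.$$

## 5. Proofs

Shift time and divide all prices by $X_t$, so that $t=0$ and $x_0=W_0=\widetilde W_0=0$. Write $\sigma=\sigma_0$, $V=V_0$ and $Y=x_T$.

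It suffices to argue along subsequences of $T\downarrow0$, so we may assume that the bounds in A4 hold almost surely for small $T$. We then fix $\omega^{(0)}$ outside a null set. The true prices, the grid and $u_T$ become deterministic, and the errors become independent. The symbols $\mathbb E$, $O_p$ and $o_p$ refer to this conditional law. The unconditional statements follow by dominated convergence.

The positive constants $C,c$ may depend on $\omega^{(0)}$ and on the constant $M$ below, but not on $T,s,u,k,j$. Throughout, $T$ is sufficiently small and $v=u\sqrt T$. Total variation is denoted by $\operatorname{var}$.

### 5.1. Notation and Auxiliary Results

Put $a'_s=a_s-\int z\nu_s(z)dz$ and write

$$x_s=\sigma W_s+R_s+J_s,\qquad R_s=\int_0^sa'_y\,dy+\int_0^s(\sigma_y-\sigma)\,dW_y,\qquad J_s=\sum_{y\le s}\Delta x_y,$$

where the sum is over the jump times. By A2, A3 and the Itô isometry,

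$$\|R_s\|_2\le Cs,\qquad \mathbb E^{\mathbb Q}_t\sum_{y\le s}\big(|\Delta x_y|+|\Delta x_y|^r\big)\le Cs,\qquad \|a'_s-a'_0\|_2\le C\sqrt s.\tag{5.1}$$

**Lemma 1.** *Assume A1–A3 and B1, and fix $M>0$. Uniformly in $1\le u\le M/\sqrt T$,*

$$f(u)=e^{-v^2V/2}\big(1+O(\sqrt T)\big),\qquad -\frac{2}{v^2}\ln|f(u)|=V+O(u^{r-2}).$$

*Proof.* Itô's formula for the bounded process $e^{iux_s+u^2Vs/2}$, $s\le T$, gives

$$e^{v^2V/2}f(u)=1+\int_0^Te^{u^2Vs/2}\,\mathbb E^{\mathbb Q}_t\big[e^{iux_s}D_s\big]ds,\tag{5.2}$$

where

$$D_s=iua'_s-\frac{u^2}{2}(\sigma_s^2-V)+\int(e^{iuz}-1)\nu_s(z)dz.$$

Let $G_s=\eta_0W_s+\widetilde\eta_0\widetilde W_s$ and $D_s^0=iua_0'-u^2\sigma G_s$. We have $\|\sigma_s-\sigma-G_s\|_1\le Cs^{1-r/2}$, by B1 for the drift, A3 for the Brownian integrals and A2 for the jumps. Since

$$\sigma_s^2-V-2\sigma G_s=(\sigma_s-\sigma)^2+2\sigma(\sigma_s-\sigma-G_s)$$

and $|e^{iuz}-1|\le2|uz|^r$, it follows that

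$$\|D_s-D_s^0\|_1\le C\big(u\sqrt s+u^2s^{1-r/2}+u^r\big)\le Cu^r,\qquad \|D^0_s\|_2\le Cu.$$

Next, $|e^{iuJ_s}-1|^2\le2\sum_{y\le s}|e^{iu\Delta x_y}-1|\le4u^r\sum_{y\le s}|\Delta x_y|^r$. Hence (5.1) yields

$$\|e^{iux_s}-e^{iu\sigma W_s}\|_2\le C\big(us+\sqrt{u^rs}\big)\le Cu^{r-1}.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E^{\mathbb Q}_t\big[e^{iux_s}D_s\big]=\mathbb E^{\mathbb Q}_t\big[e^{iu\sigma W_s}D^0_s\big]+O(u^r).$$

The expectation on the right is $O(u)$. It is also purely imaginary, because

$$\Re\big(e^{iu\sigma W_s}D_s^0\big)=-ua_0'\sin(u\sigma W_s)-u^2\sigma G_s\cos(u\sigma W_s)$$

is an odd function of $(W_s,\widetilde W_s)$. So (5.2) equals $1+i\theta+O(Tu^r)$ for a real $\theta=O(\sqrt T)$, and its modulus is $1+O(Tu^r)$. Both claims follow. □

Define the rescaled option curve and its Gaussian counterpart by

$$q_T(w)=T^{-1/2}e^{-k}\kappa_T(k)\quad\text{at }k=w\sqrt T,\qquad q(w)=\mathbb E(\sigma Z-|w|)^+,$$

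where $Z$ is standard normal. The function $q$ is positive and Lipschitz, and $\int q=V/2$.

**Lemma 2.** *Assume A1–A3.*

(a) *The function $q_T$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $(0,\infty)$, and*
$$\sup|q_T-q|\le C\sqrt T,\qquad \int q_T+\operatorname{var}(q_T)\le C,\qquad q_T(w)\le\frac{C}{1+|w|}.$$

(b) *For each $k_0>0$, we have $q_T(k/\sqrt T)\le C(k_0)\sqrt T\,e^{-2|k|}$ when $|k|\ge k_0$.*

(c) *We have*
$$f(u)=1-T(u^2+iu)\int e^{ivw}q_T(w)dw,\qquad \frac1T\mathbb E^{\mathbb Q}_tY^2=\int(2-2w\sqrt T)q_T(w)dw.$$

*Proof.* We have $e^{-k}\kappa_T(k)=\mathbb E^{\mathbb Q}_tP(k)$, where $P(k)=|e^{Y-k}-1|$ if $Y<k\le0$ or $0<k<Y$, and $P(k)=0$ otherwise. The monotonicity is clear from this. For $F\in C^2$, direct integration gives

$$\int(F''-F')P\,dk=\int_0^Y(F''-F')(k)(e^{Y-k}-1)dk=F(Y)-F(0)-F'(0)(e^Y-1).\tag{5.3}$$

(a) Let $\phi(y)=e^y-1-y\ge0$. Since $\mathbb E^{\mathbb Q}_te^Y=1$, (5.1) gives

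$$\mathbb E^{\mathbb Q}_t\phi(Y)=-\mathbb E^{\mathbb Q}_tY\le\|Y-\sigma W_T\|_1\le CT.$$

Taking $F(k)=-k$ in (5.3), we obtain $\int q_T=T^{-1}\mathbb E^{\mathbb Q}_t\phi(Y)\le C$.

Where $P(k)\neq0$, it differs from $|Y-k|$ by $\phi(Y-k)\le\phi(Y)$. So $P(k)$ is within $\phi(Y)$ of $(Y-k)^+$ for $k>0$, and of $(k-Y)^+$ for $k\le0$. Replacing $Y$ by $\sigma W_T$ in these Lipschitz payoffs changes their means by at most $CT$, and turns the means into $\sqrt Tq(w)$. Thus $\sup|q_T-q|\le C\sqrt T$.

In particular $q_T$ is bounded. Monotonicity now gives $\operatorname{var}(q_T)\le2\sup q_T$ and $|w|q_T(w)\le\int q_T$.

(b) Since $\cosh(y+z)\le e^{|z|}\cosh y$, the drift of $\cosh(2x_s)$ is at most

$$\cosh(2x_s)\Big(2|a'_s|+2\sigma_s^2+\int(e^{2|z|}-1)\nu_s(z)dz\Big).$$

This has bounded mean, by A2 and the Cauchy–Schwarz inequality. Localization and Fatou's lemma give $\mathbb E^{\mathbb Q}_t(\cosh2Y-1)\le CT$. For $|k|\ge k_0$, it remains to note that

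$$P(k)\le e^{2|Y|-2|k|}1_{\{|Y|\ge k_0\}}\le C(k_0)e^{-2|k|}(\cosh2Y-1).$$

(c) Take expectations in (5.3) with $F(k)=e^{iuk}$ and with $F(k)=k^2$. Fubini's theorem applies by (a) and (b). □

We now rescale the data in the same way:

$$w_j=\frac{k_j}{\sqrt T},\quad \delta_j=\frac{\Delta_j}{\sqrt T},\quad \delta=\frac{\overline\Delta}{\sqrt T}\to0,\quad e_j=\frac{e^{-k_j}\epsilon_j}{\sqrt T},\quad \widehat q_j=q_T(w_j)+e_j.$$

With $\varsigma_j=\varsigma(k_j)$, the $e_j$ are independent and centered, with $\mathbb Ee_j^2=\varsigma_j^2q_T(w_j)^2$ and $\mathbb Ee_j^4\le Cq_T(w_j)^4$. Moreover,

$$\widehat f(u)=1-T(u^2+iu)\sum_je^{ivw_j}\widehat q_j\delta_j.$$

For every function $g$ of bounded variation,

$$\Big|\sum_jg(w_j)\delta_j-\int_{w_1}^{w_N}g\Big|\le\delta\operatorname{var}(g).\tag{5.4}$$

In particular, $\sum_jq_T(w_j)^p\delta_j\le C$ for each fixed $p\ge1$. Finally, define the noise process

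$$\xi_T(v)=\delta^{-1/2}\sum_je^{ivw_j}e_j\delta_j.$$

**Lemma 3.** *Assume A1–A5 and fix $M>0$. Uniformly in $1\le u\le M/\sqrt T$, and with a nonrandom remainder,*

$$\widehat f(u)-f(u)=-v^2(1+i/u)\Big[\sqrt\delta\,\xi_T(v)+O\big(\delta+u^{-1}e^{-2\ell_T}\big)\Big].\tag{5.5}$$

*For $v,v'\in[0,M]$,*

$$\mathbb E|\xi_T(v)|^2\le C,\qquad \mathbb E|\xi_T(v)-\xi_T(v')|^4\le C|v-v'|^2.\tag{5.6}$$

*Proof.* The function $e^{ivw}q_T(w)$ has variation at most $\operatorname{var}(q_T)+v\int q_T\le C$. By (5.4), its Riemann sum has error $O(\delta)$. Integrating by parts, and using monotonicity and Lemma 2(b),

$$\Big|\int_{w_N}^\infty e^{ivw}q_T(w)dw\Big|\le\frac{2q_T(w_N)}{v}\le Cu^{-1}e^{-2\ell_T}.$$

The left tail is bounded in the same way. With Lemma 2(c), this proves (5.5).

Next, $\mathbb E|\xi_T(v)|^2\le C\sum_jq_T(w_j)^2\delta_j\le C$. For independent centered variables $U_j$, expanding the fourth power gives

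$$\mathbb E\Big|\sum_jU_j\Big|^4\le3\Big(\sum_j(\mathbb E|U_j|^4)^{1/2}\Big)^2.$$

With $h=|v-v'|$, Lemma 2(a) gives $|e^{ivw}-e^{iv'w}|q_T(w)\le C(h\wedge|w|^{-1})$. Therefore, by (5.4),

$$\big(\mathbb E|\xi_T(v)-\xi_T(v')|^4\big)^{1/2}\le C\sum_j(h^2\wedge w_j^{-2})\delta_j\le C(4h+2\delta h^2)\le Ch.\qquad\square$$

### 5.2. Proof of Theorem 1

Write $u=u_T$ and choose $M$ such that $v\le M$. We treat separately the values of $T$ with $u\ge1$ and those with $u<1$.

Let $u\ge1$. By Lemma 1, $|f(u)|\ge c$. By Lemma 3,

$$z:=\frac{\widehat f(u)}{f(u)}-1=v^2\,O_p\big(\sqrt\delta+u^{-1}e^{-2\ell_T}\big).$$

This is $o_p(1)$, because $v^2/u\le M\sqrt T$. So, with probability tending to one, the floor at $T$ is inactive and Lemma 1 gives

$$\widehat V(u)-V=O(u^{r-2})-\frac2{v^2}\ln|1+z|.\tag{5.7}$$

This implies (3.1).

Let $u<1$. Then $|\widehat f(u)-1|\le2uT\sum_j|\widehat q_j|\delta_j=O_p(uT)$. Hence $\widehat V(u)-V=O_p(u^{-1})$, and $u^{-1}\le u^{r-2}$. □

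### 5.3. Proof of Theorem 2

For $g$ on $[w_1,w_N]$, put $|g|_*=\sup|g|+\operatorname{var}(g)$. Apply (5.4) to $gq_T$ and summation by parts to the errors. This gives, simultaneously for all $g$,

$$\Big|\sum_jg(w_j)\widehat q_j\delta_j-\int_{w_1}^{w_N}gq_T\Big|\le|g|_*\Big(C\delta+\max_{m<N}\Big|\sum_{j\le m}e_j\delta_j\Big|\Big)=|g|_*\,O_p(\sqrt\delta).\tag{5.8}$$

The last step is Kolmogorov's maximal inequality. For $g_\lambda(w)=(F_\lambda''-F_\lambda')(w\sqrt T)$, the sum on the left is $\widehat{TV}(\lambda)$.

For $\lambda=0$, we have $g_0(w)=2-2w\sqrt T$ and $|g_0|_*=O(|\ln T|)$, while $\sqrt\delta\,|\ln T|\to0$. Since $\ell_T\to\infty$, Lemma 2(b) and (c) give $\widehat{QV}=T^{-1}\mathbb E^{\mathbb Q}_tY^2+o_p(1)$. By (2.1), the isometry, A2 and A3,

$$T^{-1}\mathbb E^{\mathbb Q}_tY^2\to V+\int z^2\nu_0(z)dz.$$

This is the first claim. It implies that $\widehat\lambda\to\infty$ and $T\widehat\lambda\to0$ in probability.

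For $\lambda\ge1$, scaling gives $g_\lambda(w)=(F_1''-\lambda^{-1/2}F_1')(w\sqrt{T\lambda})$. Hence $|g_\lambda|_*\le C$ and $\int|g_\lambda|\le C(T\lambda)^{-1/2}$. By (5.8) and the bound $\sup|q_T-q|\le C\sqrt T$,

$$\widehat{TV}(\widehat\lambda)=\int_{w_1}^{w_N}g_{\widehat\lambda}\,q+O_p\big(\widehat\lambda^{-1/2}+\sqrt\delta\big).$$

As $\lambda\to\infty$ and $T\lambda\to0$, we have $g_\lambda\to F_1''(0)=2$ boundedly and pointwise. So the integral tends to $2\int q=V$ in probability. □

### 5.4. Proof of Theorem 3

Put $\widehat v=\widehat u\sqrt T$, $v_0=\overline u/\sqrt V$, $\rho=e^{-\overline u^2/2}$ and $M=2v_0$. By Theorem 2, $\widehat v\to v_0$ in probability.

*Step 1: linearization.* We use Kolmogorov's continuity criterion ([10], Theorem I.2.1). It states that a continuous process on a compact interval satisfying the second bound in (5.6) has a Hölder seminorm of order $1/5$ whose mean is bounded in terms of $C$ and the interval. Therefore

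$$\xi_T(\widehat v)=\xi_T(v_0)+o_p(1).$$

Lemma 1 and (5.5) are uniform in $u$, so they apply at $\widehat u$. In particular, $f(\widehat u)$ and $\widehat f(\widehat u)$ tend to $\rho$ in probability. Condition (3.2) says exactly that $T^{1-r/2}$ and $\sqrt Te^{-2\ell_T}$ are $o(\sqrt\delta)$. So (5.7) holds at $\widehat u$, with a first term that is $o_p(\sqrt\delta)$ and with

$$z=-v_0^2\rho^{-1}\sqrt\delta\,\big(\xi_T(v_0)+o_p(1)\big).$$

Since $\ln|1+z|=\Re z+O(|z|^2)$,

$$\widehat V(\widehat u)-V=\frac{2\sqrt\delta}{\rho}\big(\Re\xi_T(v_0)+o_p(1)\big).\tag{5.9}$$

*Step 2: asymptotic normality.* The variance of $\Re\xi_T(v_0)$ is

$$s_T^2=\sum_jm_j\varsigma_j^2,\qquad m_j=\delta^{-1}\cos^2(v_0w_j)\,q_T(w_j)^2\delta_j^2.$$

It is bounded above by (5.6). It is bounded away from zero because $m_j\ge c\delta_j$ when $|w_j|\le1/v_0$, by Lemma 2(a) and A4. The fourth moments of the summands of $\Re\xi_T(v_0)$ add up to at most $C\delta^{-2}\sum_jq_T(w_j)^4\delta_j^4\le C\delta$. By Lyapunov's theorem,

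$$Z_T:=\Re\xi_T(v_0)/s_T\Rightarrow N(0,1).$$

Let $U$ be bounded and depend on finitely many coordinates of $\Omega^{(1)}$. Removing the summands that involve these coordinates changes $Z_T$ by $O_p(\sqrt\delta)$ and makes it independent of $U$. Hence, for bounded continuous $\psi$ and standard normal $Z$,

$$\mathbb E[U\psi(Z_T)]-\mathbb E[U]\,\mathbb E\psi(Z)\to0.\tag{5.10}$$

By approximation in $L^1$, this extends to the section at $\omega^{(0)}$ of any bounded $\mathcal F$-measurable $U$. Integrating over $\omega^{(0)}$ gives stable convergence of $Z_T$. Multiplying (5.10) by a bounded continuous function of $Z'_T$ before integrating gives the joint convergence.

*Step 3: the variance estimator.* Put $\widehat e_j=T^{-1/2}e^{-k_j}\widehat\epsilon_j$. Then $\widehat{Avar}=4\delta\rho^{-2}\widehat s_T^{\,2}$, where

$$\widehat s_T^{\,2}=\frac2{3\delta}\sum_j\widehat c_j^{\,2}\,\widehat e_j^{\,2}\delta_j^2,\qquad \widehat c_j=\Re\,\frac{\rho(1+i/\widehat u)e^{i\widehat vw_j}}{\widehat f(\widehat u)}.$$

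We compare it with

$$\widetilde s_T^{\,2}=\sum_jm_j\,\frac{\varsigma_{j-1}^2+4\varsigma_j^2+\varsigma_{j+1}^2}{6},\qquad \varsigma_0:=\varsigma_1,$$

which is also bounded above and away from zero.

Each $\widehat e_j$ is a linear combination of neighboring $\widehat q_i$ with bounded coefficients. So $\mathbb E\widehat e_j^{\,4}\le C(1+|w_j|)^{-4}$. Also $\max_j|\widehat c_j|=O_p(1)$. Thus, for $L\ge1$, the indices with $|w_j|>L$ or $j=j^*$ contribute $O_p(L^{-1}+\delta)$ to each of $\widehat s_T^{\,2}$, $\widetilde s_T^{\,2}$ and $s_T^2$, uniformly in $L$.

Fix $L$ and consider the remaining $O(L/\delta)$ indices. Uniformly over them, $\widehat c_j=\cos(v_0w_j)+o_p(1)$ and

$$\widehat e_j=\widehat q_j-\tfrac12\big(e^{-\Delta_{j-1}}\widehat q_{j-1}+e^{\Delta_j}\widehat q_{j+1}\big).$$

By Lemma 2(a) and the continuity of $q$, $\mathbb E\widehat e_j\to0$ uniformly, and so

$$\mathbb E\widehat e_j^{\,2}=q_T(w_j)^2\big(\varsigma_j^2+\tfrac14\varsigma_{j-1}^2+\tfrac14\varsigma_{j+1}^2\big)+o(1).$$

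The $\widehat e_j^{\,2}$ are 2-dependent, with bounded variances and weights of order $\delta$. After replacing $\widehat c_j$ by $\cos(v_0w_j)$, their weighted sum has variance $O(L\delta)$. Letting $T\to0$ and then $L\to\infty$ gives $\widehat s_T^{\,2}-\widetilde s_T^{\,2}=o_p(1)$. Together with (5.9),

$$\frac{\widehat V(\widehat u)-V}{\sqrt{\widehat{Avar}}}=\frac{s_T}{\widetilde s_T}\,Z_T+o_p(1).\tag{5.11}$$

Only now do we use B2. We must show that

$$6(\widetilde s_T^{\,2}-s_T^2)=\sum_jm_j(\varsigma_{j-1}^2-2\varsigma_j^2+\varsigma_{j+1}^2)\to0,$$

and we may again restrict the sum to $|w_j|\le L$. If $\varsigma$ is continuous at $0$, the brackets tend to zero uniformly there. If $\Delta_{j+1}/\Delta_j\to1$ uniformly, then $m_{j+1}-m_j=o(\delta)$ uniformly there, and summation by parts gives the claim. □

**Remark 1.** Equation (5.11) does not use B2. Under the other assumptions, it shows that (3.3) holds if and only if $\widetilde s_T/s_T\to1$ in probability. The proof therefore covers every grid and error variance for which the conclusion is true.

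### 5.5. Proof of Theorem 4

It suffices to consider $\nu=0$ and $\sigma\in[1/R,R]$. Here the constants depend only on $R$ and $c_0$. At $k=w\sqrt T$, the Black–Scholes formula gives

$$\kappa_T(k)=\int_0^\sigma\mathcal V(s)ds,\qquad \mathcal V(s)=\sqrt{\frac{T}{2\pi}}\exp\Big(\frac k2-\frac{w^2}{2s^2}-\frac{s^2T}{8}\Big).$$

For $\sigma-\sigma/(2+w^2)\le s\le\sigma$, we have $\mathcal V(s)\ge c\mathcal V(\sigma)$. Hence $\mathcal V(\sigma)\le C(1+w^2)\kappa_T(k)$. We also have $\mathcal V(\sigma)\le C\sqrt Te^{-w^2/(4R^2)}$.

The Fisher information about $\sigma$ in the observation at $k$ is at most $3\mathcal V(\sigma)^2/(\kappa_T(k)\vee T)^2$. By the two bounds above, this is at most $C|\ln T|^2$ for $|w|\le2R\sqrt{|\ln T|}$, and at most $Ce^{-w^2/(4R^2)}$ otherwise. Summing over the grid, the total information satisfies $I(\sigma)\le C|\ln T|^{5/2}/\delta$.

Fix a smooth prior density on $[1/R,R]$ that vanishes at the endpoints and has finite Fisher information $I_0$. The likelihood is absolutely continuous in $\sigma$, so the van Trees inequality [5] applies. It bounds the Bayes quadratic risk of every estimator from below by $(\sup_\sigma I(\sigma)+I_0)^{-1}$. This is at least $c\delta/|\ln T|^{5/2}$. □

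### 5.6. Conditions B1 and B2 Cannot be Dropped

Both examples have $t=0$, $x_0=0$, no jumps, $\beta=\gamma=1$ and Gaussian errors. They satisfy A1–A5 as stated in [11].

*Failure without B1.* Let $r<1$ and $0<\iota<(1-r)/2$. Let $\tau$ be independent of $W$, with $\mathbb Q(\tau\le s)=s^\iota$ on $[0,1]$. In the filtration generated by $W$ and $1_{\{\tau\le s\}}$, put

$$\sigma_s=1+\sqrt s-\sqrt{s\wedge\tau},\qquad a_s=-\sigma_s^2/2,\qquad s\le1.$$

Then $b_s=1_{\{s\ge\tau\}}/(2\sqrt s)$ is càdlàg, and $0\le\sigma_s-1\le\sqrt s$.

Given $\tau$, the return is Gaussian with variance $\int_0^T\sigma_s^2ds\ge T$. On $\{\tau\le T/4\}$, this variance is at least $T(1+c\sqrt T)$. Hence, for $v$ in a compact subset of $(0,\infty)$,

$$-\frac2{v^2}\ln|f(u)|\ge V+cT^{1/2+\iota}.$$

Take an equidistant grid with $3/2+2\iota<\alpha<5/2-r$, and let $u_T=T^{-1/2}$. The bias above then dominates every term in (3.1). Our estimates for $\widehat f-f$ and $\widehat{Avar}$ remain valid, because B1 holds with $r=1$. So both (3.1) and (3.3) fail. Since $\|\int_0^sb_y\,dy\|_1\le s^{1/2+\iota}$, the exponent in B1 cannot be lowered either.

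*Failure without B2.* Take the Black–Scholes model, $\alpha=1$, a rational $\overline\Delta$ and an irrational $\theta\in(1/2,1)$. Use the log-strikes $n\overline\Delta$ and $(n+\theta)\overline\Delta$, $n\in\mathbb Z$, that lie in the strike range. Let $\varsigma^2=1$ on the rationals and $\varsigma^2=4$ elsewhere. Splitting the sums by the parity of $j$ gives

$$\frac{\widetilde s_T^{\,2}}{s_T^2}\to\frac{2\theta^2+3(1-\theta)^2}{\theta^2+4(1-\theta)^2}>1.$$

By (5.11), the studentized estimator has a normal limit with variance less than one.
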